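# Covariate Balance and the Causal Interpretation of Peer Instruments with Endogenous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoshino (2023) shows that, under Bernoulli assignment, instrumenting the number of treated friends with one peer's treatment recovers a convex average of spillover effects, however the network was formed. We ask how much covariate balance an experiment can achieve without losing this property. Suppose that $N$ peers are randomized and that nobody has more than $L$ friends. For arbitrary covariates, the critical value of $L$ is of the order of the reciprocal of the largest leverage. Well below it, almost all imbalance can be removed by splitting the sample at random into $O(L)$ groups and balancing each separately. Well above it, there are covariates for which no such design improves appreciably on coin flips, unless it makes the number treated more variable. For $d$ Gaussian covariates, the transition occurs, up to logarithmic factors, when $\kappa+N/L$ is of order $\sqrt d$, where $\kappa$ is the variance of the number treated relative to Bernoulli assignment.

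## 1 Introduction

Experiments on social networks randomize treatments but rarely friendships, so the number of treated friends remains endogenous. Hoshino (2023) proposes a simple remedy, which is to use the treatment of one potential peer as an instrumental variable (IV). He studies a two-stage least squares (2SLS) estimand and a weighted version (WLS) that keeps only the individuals who are linked to that peer. Both are convex averages of spillover effects. Apart from the count of treated friends, they require knowledge of at most one link per person.

These results assume independent treatments. In practice, experimenters fix the number treated, stratify, rerandomize (Morgan and Rubin, 2012), or use discrepancy-based designs (Harshaw et al., 2024). Such designs offset the treatment of one person by withholding treatment from similar people. Friends tend to be similar, so treating a person's best friend may then *reduce* her number of treated friends. The instrument remains exogenous, but the design has created defiers. This raises the question we study: among all designs that keep the estimands causal on every network, how well can covariates be balanced?

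It is known that dependent assignments complicate causal interpretation under interference (Sävje et al., 2021; Owusu and Avila Márquez, 2026). The closest work is Leung (2024), who shows that they can reverse the sign of exposure contrasts. Our criterion is sign preservation, as in that paper and in Blandhol et al. (2022). Other studies consider the precision of balancing designs, without interference (Harshaw et al., 2024; Cytrynbaum, 2026) and with it (Yuan et al., 2026). When all links are observed, one can instead use recentered exposure as the IV (Borusyak and Hull, 2023, 2024) and optimize the design jointly with the instrument (Borusyak et al., 2026). To our knowledge, no earlier work bounds the imbalance that sign preservation forces, or constructs designs that attain such a bound.

Section 2 presents the conflict in a toy model with two crossed covariates. Section 3 characterizes the designs that preserve signs. Complete and stratified randomization do so for WLS, but not for 2SLS. Sections 4 and 5 contain the main results, which give the thresholds for arbitrary and for generic covariates, respectively. All results concern population estimands and designs; we do not study inference. Proofs are in the appendix.

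## 2 A two-way model

There is a focal sample $\mathcal I$ and a separate partner sample $\mathcal J=\{1,\dots,N\}$. A *design* is a distribution of $\boldsymbol D=(D_1,\dots,D_N)^\top\in\{0,1\}^N$ with $\Pr(D_j=1)=p\in(0,1)$ for every $j$. Let $\Gamma$ be its correlation matrix, and write
$$q=1-p,\qquad \rho=\min(p,q),\qquad D(S)=\sum_{k\in S}D_k .$$

The partners have a fixed $N\times d$ covariate matrix $X$ of rank $d$, one of whose columns is constant. Let $H=X(X^\top X)^{-1}X^\top$. We define the *imbalance* $b$ and the *dispersion* $\kappa$ of a design by
$$
b=\frac{\mathbb E\|H(\boldsymbol D-p\mathbf 1)\|^2}{pq\,d}=\frac{\operatorname{tr}(H\Gamma)}{d},
\qquad
\kappa=\frac{\operatorname{Var}(D(\mathcal J))}{Npq}=\frac{\mathbf 1^\top\Gamma\mathbf 1}{N}.
$$
The Bernoulli design has $b=\kappa=1$. A design has a *fixed budget* if $\kappa=0$. In that case, $b$ is proportional to the expected Mahalanobis criterion used in rerandomization. Since $H\succeq\mathbf 1\mathbf 1^\top/N$, we always have $\kappa\le bd$.

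Focal unit $i$ has a random set of friends $S_i\subseteq\mathcal J$, of whom $R_i=D(S_i)$ are treated. In this section, suppose that $Y_i=U_i+\tau_iR_i$, where $(U_i,\tau_i,S_i)$ has an arbitrary joint distribution independent of $\boldsymbol D$. If partner $j$ is always a friend of $i$, the IV estimand based on $D_j$ is
$$
\frac{\operatorname{Cov}(D_j,Y_i)}{\operatorname{Cov}(D_j,R_i)}=\frac{\mathbb E[w_j(S_i)\tau_i]}{\mathbb E[w_j(S_i)]},
\qquad w_j(S)=\sum_{k\in S}\Gamma_{jk}.
$$
The weight $w_j(S)$ equals $\mathbb E[D(S)\mid D_j=1]-\mathbb E[D(S)\mid D_j=0]$, the first stage for a person whose friends are $S$.

Now arrange $N=s^2$ partners in a square, with $s\ge2$ and $ps$ an integer. Rows may be classes and columns neighborhoods. Let $X$ span the row and column dummies, so that $d=2s-1$. Let $S_j^+$ consist of everyone in the row or the column of $j$. This is a set of friends formed by homophily.

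**Proposition 2.1.** *For every design,*
$$\frac1N\sum_{j=1}^Nw_j(S_j^+)=\frac{(2s-1)b+\kappa}{s}-1 .$$
*Stratifying by row gives $\kappa=0$ and $b=s/(2s-1)$.*

Hence every fixed-budget design that improves on stratification by a single factor assigns a negative weight to some homophilous individual. So does every design with $b\le1/4$, whatever its dispersion. If both factors are balanced exactly, then $D(S_j^+)=2ps-D_j$, so treating friend $j$ lowers the number of treated friends by exactly one.

**Numerical example.** Let $s=2$ and $p=1/2$. With probability $2/3$, let $S_i=\{1\}$ and $\tau_i=1$. Otherwise, let $S_i=S_1^+$ and $\tau_i=4$. The IV is $D_1$.

| Design | $b$ | $w_1(S_1^+)$ | Overall first stage | Estimand |
|---|---|---|---|---|
| Bernoulli | $1$ | $1$ | $1$ | $2$ |
| Complete randomization | $8/9$ | $1/3$ | $7/9$ | $10/7$ |
| Stratified by row | $2/3$ | $0$ | $2/3$ | $1$ |
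| Rows and columns balanced | $0$ | $-1$ | $1/3$ | $-2$ |

Under the last design, the estimand is negative although every spillover effect and the overall first stage are positive.

## 3 Causal interpretation under a general design

We now turn to the general model of Hoshino (2023). The outcome is $Y_i=Y_i(D_i,R_i)$, where $D_i$ is the focal unit's own treatment and the potential outcomes are integrable. Each $i$ has a predetermined potential peer $1(i)\in\mathcal J$, and $A_{1(i)}=\mathbf 1\{1(i)\in S_i\}$.

**Assumption 3.1.** For each $i\in\mathcal I$, $\Pr(D_i=1)=p^{\mathcal I}\in(0,1)$, and $D_i$, $\boldsymbol D$, and $(S_i,Y_i(\cdot,\cdot))$ are mutually independent.

Links may depend on the potential outcomes and on $X$ in any way. Regress $Y_i$ on $(1,D_i,R_i)$ with $D_{1(i)}$ as the IV for $R_i$. The linear projection of $D_{1(i)}$ on $(1,D_i)$ is the constant $p$, with or without the weight $A_{1(i)}$. The spillover coefficients are therefore
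$$
\beta^{2sls}=\frac{\sum_i\mathbb E[(D_{1(i)}-p)Y_i]}{\sum_i\mathbb E[(D_{1(i)}-p)R_i]},
\qquad
\beta^{wls}=\frac{\sum_i\mathbb E[A_{1(i)}(D_{1(i)}-p)Y_i]}{\sum_i\mathbb E[A_{1(i)}(D_{1(i)}-p)R_i]}.
$$
Let $\bar Y_i(r)=p^{\mathcal I}Y_i(1,r)+(1-p^{\mathcal I})Y_i(0,r)$. The effect of the $r$-th treated friend is $\tau_i(r)=\bar Y_i(r)-\bar Y_i(r-1)$.

Given a design, we say that an estimand *preserves signs up to degree $L$* if it is nonnegative, whenever it is defined, in every population in which all $|S_i|\le L$ and all $\tau_i(r)\ge0$. We call the design **$L$-causal** if WLS has this property. Define
$$c_j(S,r)=\Pr(D(S)\ge r\mid D_j=1)-\Pr(D(S)\ge r\mid D_j=0),$$
so that $\sum_{r\ge1}c_j(S,r)=w_j(S)$.

**Theorem 3.1.** *Under Assumption 3.1,*
$$
\beta^{wls}=\frac{\sum_i\mathbb E\big[A_{1(i)}\sum_rc_{1(i)}(S_i,r)\tau_i(r)\big]}{\sum_i\mathbb E\big[A_{1(i)}\sum_rc_{1(i)}(S_i,r)\big]},\tag{3.1}
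$$
*and $\beta^{2sls}$ is the same expression without $A_{1(i)}$. Moreover:*

*(i) A design is $L$-causal if and only if $c_j(S,r)\ge0$ for all $r$, all $|S|\le L$, and all $j\in S$. The corresponding condition for 2SLS ranges over all $j\in\mathcal J$. If the condition fails, there is a population with strictly positive effects, a positive first stage, and a negative estimand.*

*(ii) Under a fixed budget, 2SLS fails to preserve signs even up to degree one. WLS preserves signs at all degrees if and only if $c_j(T,r)\le0$ for all $r$ and all $j\notin T$. This holds under complete randomization, stratified randomization, and matched pairs.*

*(iii) The two estimands agree in every population where both are defined if and only if the design is Bernoulli.*

**Remark 3.1 (Stochastic monotonicity).** Formula (3.1) is the decomposition of Angrist and Imbens (1995), and the condition in (i) is a form of stochastic monotonicity (Small et al., 2017; Borusyak and Hull, 2024). In those papers it is an assumption about the first stage. Here it depends only on the design, so the experimenter can enforce it. Parts (ii) and (iii) show that WLS, which was proposed for its efficiency, is also valid under more designs than 2SLS.

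## 4 Balance with arbitrary covariates

An $L$-causal design must satisfy an exact inequality for every set of friends and every threshold $r$, including thresholds reached with exponentially small probability. Controlling $\Gamma$ is therefore not enough. We first give a device that enforces all these inequalities at once.

### 4.1 Random splitting

Fix positive group sizes $g_1,\dots,g_K$ that sum to $N$. For each possible group $G\subseteq\mathcal J$, fix in advance any design on $G$ with treatment probability $p$. A *random-split design* partitions $\mathcal J$ uniformly at random into groups of the given sizes, and then runs the corresponding designs independently.

**Theorem 4.1.** *Every random-split design with*
$$K\ge\Big(1+\frac{g_{\max}}{\rho\,g_{\min}}\Big)L$$
*is $L$-causal. In particular, $3L$ groups of equal size suffice when $p=1/2$.*

The within-group designs are otherwise unrestricted. When $p=1/2$, one may rerandomize in each group with any threshold on the Mahalanobis criterion. One may even compute the best division of each group and toss a single coin to decide which half is treated. If people have at most ten friends, the cap in the survey of Paluck et al. (2016), thirty groups are enough.

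### 4.2 The critical degree

Let $h=\max_jH_{jj}$ be the largest leverage. It equals $d/N$ when all leverages are equal.

**Theorem 4.2.** *Let $p=1/2$.*

*(i) For every $X$ with $N$ even and every $L\ge1$, there is an $L$-causal fixed-budget design with*
$$b\le10\,hL .$$

*(ii) For every $\bar h\in(0,1]$ and every $L\ge8/\bar h$, there is an $X$, with $N$ even and $h\le\bar h$, for which every $L$-causal design with $\kappa\le1$ satisfies*
$$b\ge1-\sqrt{8/(\bar hL)} .$$

Thus, in the worst case over covariates of a given leverage, the smallest imbalance of an $L$-causal fixed-budget design tends to zero when $hL\to0$ and to one when $hL\to\infty$. Without the causal requirement, the proof of (i) with a single group gives $b\le2h$. For small $h$, the lower bound is therefore due to that requirement.

**Remark 4.1 (Number of groups).** The order of $K$ in Theorem 4.1 cannot be reduced. In Section 2, take $p=1/2$, $s=8K$, and $K$ equal groups. The within-group designs used for Theorem 4.2(i) give $b\le2Kh<1/2$. By Proposition 2.1, the resulting design is not $(16K-1)$-causal.

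## 5 Balance with generic covariates

The covariates in Theorem 4.2(ii) are crossed factors, for which each partner closely resembles a small number of others. When resemblance is spread more evenly, much larger degrees can be accommodated. The relevant quantity is
$$\eta=\max_{j\ne k}|H_{jk}|\le h .$$
We again allow any $p\in(0,1)$.

**Theorem 5.1.** *For $2\le L\le N$, every $L$-causal design satisfies*
$$b\ge1-\frac{N\eta}{d}\Big(\kappa+\frac{4N}{L}\Big).$$
*If 2SLS preserves signs up to degree one, then $b\ge1-N\eta\kappa/d$.*

This bound leaves two ways to obtain balance: the degrees may be small, or the number treated may be variable. Either one suffices.

**Theorem 5.2.** *For every $\varepsilon\in(0,1)$ there is a constant $C=C(\varepsilon,p)$ such that the following holds for every $X$ with $h\le1/C$.*

*(i) If $L\le1/(C\eta)$, there is an $L$-causal design with $b\le\varepsilon$ and $\kappa\le\varepsilon$.*

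*(ii) There is a design under which both 2SLS and WLS preserve signs at all degrees, with*
$$b\le\varepsilon+CN\eta/d,\qquad \kappa\le\varepsilon+CN\eta .$$

The design has two waves. Most partners independently receive treatment probabilities close to zero or one. A small random second wave receives probabilities close to $p$, tilted to offset the imbalance of the first, in the spirit of biased-coin designs (Atkinson, 1982). For (ii), a small Gaussian shock is added to everyone's log-odds. This is a mild form of randomized saturation (Baird et al., 2018).

Let $b^*(L,\bar\kappa)$ be the infimum of $b$ over $L$-causal designs with $\kappa\le\bar\kappa$. The design may depend on $X$.

**Theorem 5.3.** *Let $X$ consist of a constant and $d-1$ columns of independent standard normal variables. Suppose that $N\to\infty$, $d/\log N\to\infty$, and $d/N\to0$. Let $L\in\{2,\dots,N\}$ and $\bar\kappa\ge1$ vary with $N$. Then, in probability,*
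$$
b^*(L,\bar\kappa)\to
\begin{cases}
0&\text{if }\ \bar\kappa+N/L\gg\sqrt{d\log N},\\[2pt]
1&\text{if }\ \bar\kappa+N/L\ll\sqrt{d/\log N}.
\end{cases}
$$
*If sign preservation is required of 2SLS instead, the same holds with $\bar\kappa$ in place of $\bar\kappa+N/L$.*

For Gaussian covariates and $\bar\kappa=1$, the critical degree is thus about $N/\sqrt d$, compared with the worst-case value $1/h\approx N/d$. If no bound on the degree is known, the standard deviation of the number treated must be about $d^{1/4}$ times its Bernoulli value. Up to logarithmic factors, this much is also enough.

**Remark 5.1 (Scope).** The lower bounds use only $w_j(S)\ge0$, so they also hold for the linear random-coefficient outcomes of Section 2. They are worst-case statements about networks, and they measure the cost of using a single link. If all of $S_i$ is observed, the IV $R_i-p|S_i|$ gives nonnegative weights under any design.

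**Remark 5.2 (Limitations).** The two conditions in Theorem 5.3 differ by a factor of $\log N$, which we have not removed. The constant in Theorem 5.2 is very large, and in part (i) the number treated has small but nonzero variance. Random splitting has small constants and permits a fixed budget, so it is the more practical construction.

## Appendix A: Proofs

We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, and repeatedly use
$$pq\,c_j(S,r)=\mathbb E[(D_j-p)\mathbf 1\{D(S)\ge r\}].\tag{A.1}$$

### A.1 Proofs of results in Sections 2 and 3

**Proof of Proposition 2.1**

For later use, we allow $m\ge2$ factors on $N=s^2$ partners. Each factor has $s$ levels of size $s$, and any two levels of different factors share exactly one partner. Let $X$ span all the level dummies. Let $S_j^+$ be the set of partners who share at least one level with $j$, including $j$.

Let $E_f$ be the $0$–$1$ matrix indicating agreement on factor $f$. Then $E_f^2=sE_f$, and $E_fE_{f'}=\mathbf 1\mathbf 1^\top$ for $f\ne f'$. The matrices $E_f/s-\mathbf 1\mathbf 1^\top/N$ are therefore mutually orthogonal projections of rank $s-1$. Hence
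$$H=\frac1s\sum_fE_f-\frac{m-1}{N}\mathbf 1\mathbf 1^\top,\qquad d=|S_j^+|=m(s-1)+1,\qquad h\le \frac ms .$$
Distinct partners agree on at most one factor, so $\sum_f\operatorname{tr}(E_f\Gamma)=\sum_j\{m-1+w_j(S_j^+)\}$. It follows that
$$bd=(m-1)(s-\kappa)+\frac sN\sum_jw_j(S_j^+).\tag{A.2}$$
Setting $m=2$ proves the first claim. Under stratification by the first factor, $\Gamma=\frac s{s-1}(I-E_1/s)$. Then $\operatorname{tr}(H\Gamma)=\frac{s}{s-1}(d-s)$, which equals $s$ when $m=2$. ∎

**Proof of Theorem 3.1**

Averaging $Y_i$ over $D_i$ gives $\bar Y_i(0)+\sum_{r\ge1}\tau_i(r)\mathbf 1\{D(S_i)\ge r\}$. Condition on $(S_i,Y_i(\cdot,\cdot))$ and apply (A.1). Doing the same for $R_i=\sum_{r\ge1}\mathbf 1\{D(S_i)\ge r\}$ yields (3.1) and its 2SLS analog.

(i) Sufficiency follows from (3.1). Conversely, suppose that $c_j(S,r)<0$, where $j\in S$ in the case of WLS. Take one focal unit with $1(i)=j$, and fix $0<t<1/(L+1)$. With probability $1-t$, let $S_i=\{j\}$ and let all effects equal one. With probability $t$, let $S_i=S$, $\tau_i(r)=M$, and all other effects equal one. Since $c_j(\{j\},1)=1$, the denominator is at least $1-t-tL>0$. The numerator tends to $-\infty$ as $M\to\infty$.

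(ii) A fixed budget implies $\sum_k\Gamma_{jk}=0$. Thus $c_j(\{k\},1)=\Gamma_{jk}<0$ for some $k$, and 2SLS fails. For $j\in S$ and $T=\mathcal J\setminus S$, the identity $D(S)=Np-D(T)$ gives
$$c_j(S,r)=-c_j(T,Np-r+1).$$
This proves the equivalence.

A random vector is negatively associated if increasing functions of disjoint sets of its coordinates have nonpositive covariance. By (A.1), this implies $c_j(T,r)\le0$ for $j\notin T$. Uniform permutations of a fixed vector are negatively associated, and so are concatenations of independent negatively associated vectors (Joag-Dev and Proschan, 1983). This covers the three designs.

(iii) Under the Bernoulli design, $c_j(S,r)=0$ for $j\notin S$, so the estimands agree. Conversely, fix $j\notin S$. Use the population in (i) with $L=N$, but set all effects to zero except $\tau_i(|S|)=1$ on the event $S_i=S$. Then $\beta^{wls}=0$, so agreement forces $c_j(S,|S|)=0$. This says that $\mathbb E[D_j\prod_{k\in S}D_k]=p\,\mathbb E[\prod_{k\in S}D_k]$. By induction, $\mathbb E[\prod_{k\in S}D_k]=p^{|S|}$ for all $S$, which determines the Bernoulli distribution. ∎

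### A.2 Proofs of results in Section 4

**Proof of Theorem 4.1**

We use a switching argument of the kind familiar from random graphs (e.g., McKay and Wormald, 1990). Fix $r$ and $j\in S$ with $|S|\le L$. For a labeled partition $\Pi$, let $c(\Pi)$ be the value of $c_j(S,r)$ conditional on $\Pi$. Every conditional treatment probability equals $p$, so (A.1) shows that $c_j(S,r)$ is the average of $c(\Pi)$ over all partitions.

Let $\mathcal E_k$ be the set of partitions in which the group of $j$ contains exactly $k$ other members of $S$. Let $V_\Pi$ count the treated members of $S$ outside that group. Given $\Pi$, this count is independent of the treatments inside the group. Therefore,
$$c(\Pi)=\Pr(V_\Pi=r-1)\ge0\qquad\text{for }\Pi\in\mathcal E_0 .$$
For $\Pi\in\mathcal E_k$ with $k\ge1$, the group contributes at least one to $D(S)$ when $D_j=1$, and at most $k$ when $D_j=0$. Thus
$$c(\Pi)\ge-u(\Pi),\qquad u(\Pi):=\Pr(r-k\le V_\Pi\le r-2).$$
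Note that $u(\Pi)=0$ when $k=1$.

Let $k\ge2$ and $\Pi\in\mathcal E_k$, and let $x_1<\dots<x_k$ be the other members of $S$ in the group of $j$. A *switch* chooses partners $y_1,\dots,y_k$ from $k$ distinct groups that contain no member of $S$, and exchanges each $x_t$ with $y_t$. The result $\Pi'$ belongs to $\mathcal E_0$.

The groups that contribute to $V_\Pi$ are unchanged by the switch, and each $x_t$ is now the only member of $S$ in its group. Whatever designs the altered groups use, $V_{\Pi'}$ is thus distributed as $V_\Pi$ plus an independent Binomial$(k,p)$ variable. Each value of that variable has probability at least $\rho^k$, so
$$c(\Pi')\ge\rho^ku(\Pi).\tag{A.3}$$

At most $L-k$ groups of $\Pi$ meet $S$. Hence $\Pi$ admits at least $\{(K-L)g_{\min}\}^k$ switches. Conversely, given $\Pi'$, the original partition and the switch are determined by the set $\{x_t\}\subseteq S\setminus\{j\}$ and the sequence $(y_t)$, whose members lie in the group of $j$ in $\Pi'$. There are at most $(Lg_{\max})^k/k!$ possibilities. Summing (A.3) over all switches gives
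$$
\sum_{\Pi\in\mathcal E_k}u(\Pi)\le\frac{\lambda^k}{k!}\sum_{\Pi'\in\mathcal E_0}c(\Pi'),
\qquad \lambda=\frac{Lg_{\max}}{\rho(K-L)g_{\min}}\le1 .
$$
Since $\sum_{k\ge2}1/k!=e-2$, we obtain $\sum_\Pi c(\Pi)\ge(3-e)\sum_{\Pi'\in\mathcal E_0}c(\Pi')\ge0$. ∎

**Proof of Theorem 4.2**

(i) If $10L>N$, then $10hL>1$ because $h\ge1/N$. Complete randomization then suffices, since it is $N$-causal and has $b=N(d-1)/\{d(N-1)\}\le1$.

Otherwise, take $K=5L$ groups whose sizes are even, positive, and differ by at most two. Then $g_{\max}\le2g_{\min}$, so Theorem 4.1 applies. Within a group $G$, we use the cube method of Deville and Tillé (2004). The vector $p\mathbf 1_G$ is a convex combination of the vertices of
$$\{x\in[0,1]^G:X_G^\top x=pX_G^\top\mathbf 1_G\}.$$
Draw a vertex $x$ with the corresponding probabilities. Its set $F$ of fractional coordinates has at most $d$ elements, and its coordinates sum to the integer $|G|/2$.

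For any probabilities with an integer sum, there is a random binary vector with those means, a constant sum, and nonpositive pairwise covariances (Srinivasan, 2001). Round $x$ in this way to obtain $\boldsymbol D_G$. The conditional covariance matrix $\Sigma$ is supported on $F\times F$. It has zero row sums, nonpositive off-diagonal entries, and diagonal entries at most $1/4$, so its eigenvalues are at most $1/2$.

Extending vectors by zero, we have $H(x-p\mathbf 1_G)=0$. Hence
$$\mathbb E\|H(\boldsymbol D_G-p\mathbf 1_G)\|^2=\mathbb E\operatorname{tr}(H\Sigma)\le\tfrac12\,\mathbb E\sum_{k\in F}H_{kk}\le\frac{dh}2 .$$
Given the partition, the $K$ group contributions are independent and have mean zero. Thus $b\le2Kh=10hL$.

(ii) Let $m=\lfloor\sqrt{\bar hL/2}\rfloor\ge2$, and let $s$ be a power of two in $[m/\bar h,\,2m/\bar h)$. Identify the partners with the points $(x,y)\in\mathbb F_s^2$. For $m$ distinct elements $f$ of the field $\mathbb F_s$, let the level of factor $f$ be $y+fx$.

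These factors satisfy the conditions in the proof of Proposition 2.1. Moreover, $h\le m/s\le\bar h$ and $|S_j^+|\le ms\le2m^2/\bar h\le L$. An $L$-causal design therefore has $w_j(S_j^+)\ge0$ for every $j$. If also $\kappa\le1$, then (A.2) gives
$$b\ge\frac{(m-1)(s-1)}{m(s-1)+1}\ge1-\frac2{m+1}\ge1-\sqrt{\frac8{\bar hL}}.\qquad∎$$

### A.3 Proofs of results in Section 5

**Proof of Theorem 5.1**

Fix $j$ and a set $T\not\ni j$ of size $L-1$. Applying $w_j(S)\ge0$ to $S=\{j\}\cup\{k\in T:\Gamma_{jk}<0\}$ gives $\sum_{k\in T}(\Gamma_{jk})_-\le1$. Averaging over $T$,
$$\sum_{k\ne j}(\Gamma_{jk})_-\le\frac{N-1}{L-1}\le\frac{2N}L .$$
Since $\sum_{j\ne k}\Gamma_{jk}=N(\kappa-1)$, it follows that $\sum_{j\ne k}|\Gamma_{jk}|\le N(\kappa+4N/L)$. Now use
$$bd=d+\sum_{j\ne k}H_{jk}\Gamma_{jk}\ge d-\eta\sum_{j\ne k}|\Gamma_{jk}| .$$
For 2SLS, every $\Gamma_{jk}=c_j(\{k\},1)$ is nonnegative, so $\sum_{j\ne k}|\Gamma_{jk}|\le N\kappa$. ∎

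**Proof of Theorem 5.2**

Let $Z$ and $\tilde Z$ be independent standard normal vectors, and put $Z^t=tZ+\sqrt{1-t^2}\,\tilde Z$. For continuously differentiable $f$ and $g$ with bounded gradients,
$$\operatorname{Cov}(f(Z),g(Z))=\int_0^1\mathbb E[\nabla f(Z^t)^\top\nabla g(Z)]\,dt\tag{A.4}$$
(Houdré et al., 1998). In particular, the Poincaré inequality $\operatorname{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$ holds. The use of Gaussian interpolation to sign a covariance goes back to Pitt (1982).

*Step 1: The design.* Set $\delta=\varepsilon pq/20$. With $\Phi$ the standard normal distribution function, define
$$\psi(z)=\delta p+(1-\delta)\Phi\big(z/\delta+\sqrt{1+\delta^{-2}}\,\Phi^{-1}(p)\big).$$
Then $\delta\rho\le\psi\le1-\delta\rho$ and $0\le\psi'\le1/\delta$. For a standard normal argument, $\mathbb E\psi=p$ and $\mathbb E[\psi(1-\psi)]\le2\delta$. The last bound holds because $\psi$ is within $\delta$ of the value of $\Phi$ in its definition, and $\int\Phi(1-\Phi)\le1$.

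Choose a continuously differentiable $\phi$ with $0\le\phi'\le1$, $|\phi|\le\rho/4$, and $\phi(x)=x$ for $|x|\le\rho/8$. Let $H^\circ=H-\operatorname{diag}(H)$, whose operator norm is at most one.

Draw $\omega_1,\dots,\omega_N\sim\text{Bernoulli}(\delta)$ and $Z_0,\dots,Z_N\sim N(0,1)$, all independently. Partner $k$ is in the second wave if $\omega_k=1$. Define
$$
y_k=(1-\omega_k)\{\psi(Z_k)-p\},\qquad u=-\delta^{-1}H^\circ y,
$$
$$
\pi_k^0=p+y_k+\omega_k\{\phi(u_k)-\mathbb E[\phi(u_k)\mid\omega]\}.
$$
Then $\pi_k^0\in[\delta\rho,1-\delta\rho]$ and $\mathbb E[\pi_k^0\mid\omega]=p$. For $\gamma\in[0,1]$, to be chosen below, let $\pi_k$ have log-odds
$$\theta_k=\operatorname{logit}\pi_k^0+\alpha_k(\omega)+\gamma Z_0 .$$
We choose $|\alpha_k|\le\gamma^2/2$ so that $\mathbb E[\pi_k\mid\omega]=p$. To see that this is possible, note that $\pi_k$ is concave in $e^{\alpha_k+\gamma Z_0}$. By Jensen's inequality, its conditional mean is at most $p$ at $\alpha_k=-\gamma^2/2$. The same argument for $1-\pi_k$ shows that it is at least $p$ at $\alpha_k=\gamma^2/2$.

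Finally, given $(\omega,Z)$, draw $D_k\sim\text{Bernoulli}(\pi_k)$ independently.

*Step 2: Imbalance and dispersion.* Let $P$ be either $H$ or $\mathbf 1\mathbf 1^\top/N$, and let $d_P$ be its rank. In both cases $PH=P$. With $\circ$ denoting the entrywise product,
$$\boldsymbol D-p\mathbf 1=(\boldsymbol D-\pi)+(\pi-\pi^0)+(y+\omega\circ u)+e,$$
where $e_k=\omega_k\{\phi(u_k)-u_k-\mathbb E[\phi(u_k)-u_k\mid\omega]\}$. Here we used $\mathbb E[u_k\mid\omega]=0$.

For the first two terms, $|\pi_k-\pi_k^0|\le(\gamma^2/2+\gamma|Z_0|)/4$ and $\mathbb E[\pi^0_k(1-\pi^0_k)]\le3\delta$. Hence
$$
\mathbb E\|P(\boldsymbol D-\pi)\|^2=\sum_kP_{kk}\mathbb E[\pi_k(1-\pi_k)]\le(3\delta+\gamma)d_P,
\qquad
\mathbb E\|P(\pi-\pi^0)\|^2\le N\gamma^2 .
$$

For the third term, put $\zeta_k=(\omega_k-\delta)(H^\circ y)_k$. Then
$$P(y+\omega\circ u)=P\operatorname{diag}(H)y-\delta^{-1}P\zeta .$$
Given $\omega$, the $y_l$ are independent, centered, and bounded by one. For $k\ne k'$, the conditional mean of $(H^\circ y)_k(H^\circ y)_{k'}$ involves neither $\omega_k$ nor $\omega_{k'}$, so $\mathbb E[\zeta_k\zeta_{k'}]=0$. Also, $\mathbb E\zeta_k^2\le\delta\sum_lH_{kl}^2\le\delta h$. Thus
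$$\mathbb E\|P(y+\omega\circ u)\|^2\le2h^2d_P+2hd_P/\delta\le4hd_P/\delta .$$

For the fourth term, let $x$ be a unit vector. The Poincaré inequality conditional on $\omega$, followed by Chebyshev's inequality with $\mathbb Eu_k^2\le h/\delta^2$, gives
$$\mathbb E(x^\top e)^2\le\delta^{-4}\sum_kx_k^2\Pr(|u_k|>\rho/8)\le\frac{64h}{\rho^2\delta^6}.$$
Sum this over an orthonormal basis of the range of $P$. Combining the four terms,
$$\mathbb E\|P(\boldsymbol D-p\mathbf 1)\|^2\le4\Big(3\delta+\gamma+\frac{68h}{\rho^2\delta^6}\Big)d_P+4N\gamma^2 .$$
If $\gamma\le\delta$ and $h\le\rho^2\delta^7/68$, we conclude that
$$b\le\varepsilon+\frac{4N\gamma^2}{pq\,d},\qquad\kappa\le\varepsilon+\frac{4N\gamma^2}{pq}.\tag{A.5}$$

*Step 3: A formula for the weights.* Fix $j\in\mathcal J$, a set $S$ of size $\ell\ge1$, and $1\le r\le\ell$. Let $G=\Pr(D(S)\ge r\mid\omega,Z)$. For $k\in S$, its derivative with respect to $\theta_k$ is
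$$G_k=\pi_k(1-\pi_k)\Pr(D(S\setminus\{k\})=r-1\mid\omega,Z).$$
This is also the conditional covariance of $D_k$ and $\mathbf 1\{D(S)\ge r\}$.

Set $Q=3(\delta\rho)^{-2}$. Then $e^{|\theta_k-\theta_{k'}|}\le Q$ and $\pi_k^0(1-\pi_k^0)\ge1/Q$. For distinct $k,k'\in S$, let $f_1$ and $f_2$ be the conditional probabilities that $D(S\setminus\{k,k'\})$ equals $r-1$ and $r-2$. We have
$$
\frac{G_k}{G_{k'}}=\frac{\pi_k(1-\pi_k)\{(1-\pi_{k'})f_1+\pi_{k'}f_2\}}{\pi_{k'}(1-\pi_{k'})\{(1-\pi_k)f_1+\pi_kf_2\}}
\le\max\Big\{\frac{\pi_k}{\pi_{k'}},\frac{1-\pi_k}{1-\pi_{k'}}\Big\}\le Q.\tag{A.6}
$$
This bound does not depend on $r$ or $Z_0$.

Apply the law of total covariance and (A.4) conditionally on $\omega$. Since $\mathbb E[D_j\mid\omega]=p$, we obtain
$$
pq\,c_j(S,r)=\int_0^1\mathbb E\Big[\mathbf 1\{j\in S\}G_j+v\sum_{k\in S}\nabla\theta_j(Z^t)^\top\nabla\theta_k(Z)\,G_k\Big]dt.\tag{A.7}
$$
Here $G_k$ is evaluated at $Z$, and $v\le1/4$ is $\pi_j(1-\pi_j)$ evaluated at $Z^t$.

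*Step 4: The negative terms.* Fix $t$ and put $a_k=\nabla\pi_j^0(Z^t)^\top\nabla\pi_k^0(Z)$. Then
$$\nabla\theta_j(Z^t)^\top\nabla\theta_k(Z)\ge\gamma^2-Q^2(a_k)_- .$$
For $l\ge1$, the partial derivatives are
$$
\frac{\partial\pi_k^0}{\partial Z_l}=(1-\omega_l)\psi'(Z_l)\big\{\mathbf 1\{k=l\}-\delta^{-1}\omega_k\phi'(u_k)H^\circ_{kl}\big\}.
$$
In particular, $a_j\ge0$. Define $\xi_l=\delta^2(1-\omega_l)\psi'(Z_l)\psi'(Z_l^t)$. Without conditioning on $\omega$, these variables are independent and identically distributed in $[0,1]$. For $k\ne j$, there are three cases:

- If $\omega_j=\omega_k=0$, then $a_k=0$.
- If $\omega_j\ne\omega_k$, then $|a_k|\le\delta^{-3}\eta$.
- If $\omega_j=\omega_k=1$, then $|a_k|\le\delta^{-4}\big|\sum_lH^\circ_{jl}H^\circ_{kl}\xi_l\big|$.

Because $H^2=H$, we have $\big|\sum_lH^\circ_{jl}H^\circ_{kl}\big|=|H_{jk}(1-H_{jj}-H_{kk})|\le\eta$. In all cases, therefore,
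$$
\sum_{k\in S}(a_k)_-\le\delta^{-4}(\eta\ell+W),\qquad
W:=\sum_{k\in S\setminus\{j\}}\Big|\sum_lH^\circ_{jl}H^\circ_{kl}(\xi_l-\mathbb E\xi_l)\Big|.
$$

The variable $W$ is the maximum of $\sum_lH^\circ_{jl}(H^\circ\sigma)_l(\xi_l-\mathbb E\xi_l)$ over the at most $2^\ell$ sign vectors $\sigma$ supported on $S\setminus\{j\}$. For each $\sigma$, the squared coefficients sum to at most $\eta^2\|H^\circ\sigma\|^2\le\eta^2\ell$. Note that $\eta>0$, since $H\mathbf 1=\mathbf 1$ and $h<1$. Hoeffding's lemma gives $\mathbb Ee^{W/\eta}\le2^\ell e^{\ell/8}\le e^\ell$. Using $x_+\le e^x$, we get, for every $M$,
$$\mathbb E(W-M\eta\ell)_+\le\eta\,e^{-(M-1)\ell}.\tag{A.8}$$

*Step 5: Conclusion.* Define $M$ by $e^{M-1}=3Q^7\delta^{-4}$, and put $B=(M+1)Q^3\delta^{-4}$. Both depend only on $(\varepsilon,p)$. Let $G_*=G_j$ if $j\in S$. Otherwise, let $G_*=G_k$ for any fixed $k\in S$. By (A.6), Step 4, and $vG_*\le1$, the expression in brackets in (A.7) is at least
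$$
\mathbf 1\{j\in S\}G_*+v\ell G_*\Big(\frac{\gamma^2}Q-B\eta\Big)-Q^3\delta^{-4}(W-M\eta\ell)_+ .
$$
For part (i), take $\gamma=0$ and suppose that $j\in S$ and $\ell\le L\le2/(B\eta)$. The first two terms then sum to at least $G_*/2\ge\eta vG_*$. For part (ii), take $\gamma^2=Q(B+1)\eta$. They then sum to at least $\eta vG_*$ for all $j$ and $S$.

The event $\{|Z_0|\le1,\ |Z_0^t|\le1\}$ has probability at least $1/3$. On this event, every $\pi_k$ and $1-\pi_k$ is at least $e^{-3/2}\delta\rho\ge1/Q$, at both $Z$ and $Z^t$. Hence $vG_*\ge Q^{-\ell-3}\ge Q^{-4\ell}$ there. Together with (A.8), this gives, in both parts,
$$pq\,c_j(S,r)\ge\eta\Big\{\tfrac13Q^{-4\ell}-Q^3\delta^{-4}(3Q^7\delta^{-4})^{-\ell}\Big\}\ge0 .$$
Sign preservation follows from Theorem 3.1(i).

Finally, take $C$ to be the largest of $B$, $68/(\rho^2\delta^7)$, $Q(B+1)/\delta^2$, and $4Q(B+1)/(pq)$. Since $\eta\le h\le1/C$, we have $\gamma\le\delta$. Thus (A.5) applies and gives the stated bounds. ∎

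**Proof of Theorem 5.3**

Write $H=\mathbf 1\mathbf 1^\top/N+P$. By rotational invariance, $P$ projects onto a uniformly random $(d-1)$-dimensional subspace of $\mathbf 1^\perp$. Put $a=(d-1)/(N-1)$. For fixed $x\in\mathbf 1^\perp$ and $0<t<1$, Lemma 2.2 of Dasgupta and Gupta (2003) implies
$$\Pr\big(|x^\top Px-a\|x\|^2|>ta\|x\|^2\big)\le2e^{-(d-1)t^2/12}.$$
Take $t=6\sqrt{\log N/(d-1)}$. Apply the bound to the centered coordinate vectors and to their pairwise sums and differences, which are $N^2$ vectors in all. By polarization, with probability at least $1-2/N$,
$$h\le\frac1N+2a\to0,\qquad N\eta\le1+Nta=O\big(\sqrt{d\log N}\big).$$
We work on this event.

Suppose that $\bar\kappa+N/L\ll\sqrt{d/\log N}$. Theorem 5.1 gives $b^*\ge1-o(1)$, and the Bernoulli design gives $b^*\le1$.

Suppose instead that $\bar\kappa+N/L\gg\sqrt{d\log N}$, and fix $\varepsilon\in(0,1)$. Along those $N$ with $N/L\ge\bar\kappa$, we have $L\eta\to0$, so Theorem 5.2(i) eventually gives $b^*\le\varepsilon$. Along the remaining $N$, we have $N\eta/\bar\kappa\to0$. The design of Theorem 5.2(ii) is then eventually feasible, and its imbalance is at most $\varepsilon+O(\sqrt{\log N/d})$. Since $\varepsilon$ is arbitrary, $b^*\to0$.

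For 2SLS, use the second statement of Theorem 5.1 and Theorem 5.2(ii) in the same way. ∎
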